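# Gibbs and Langevin Relaxation Times under Minimax Posterior Contraction in the Sparse Normal Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous shrinkage priors are meant to combine optimal recovery of a sparse vector with easy posterior sampling. We determine how far these aims are compatible for $n$ normal means of which at most $p_n=o(n)$ are nonzero. Suppose that the posterior contracts at the minimax rate, in the usual sense of convergence in probability. Then, whatever the prior, there is a sparse mean under which, with high probability, the Langevin diffusion and every data augmentation sampler with log-concave conditional laws for the means have relaxation time at least $\min(n/p_n,\sqrt n)$, up to powers of $\log(n/p_n)$. A scale mixture of normals with its two-block Gibbs sampler attains this bound, up to such powers. For priors with independent coordinates the corresponding lower bound is $n/p_n$, so a suitable hierarchy gives a polynomial gain in very sparse problems. The term $\sqrt n$ comes from a property of every prior in the Gaussian location model: contraction at squared rate $r\ge1$ forces, with high probability, exponential posterior tails on the scale $(r+\sqrt n)^{1/2}$. The lower bound for data augmentation extends to linear regression with known noise variance, under a sparse eigenvalue condition.

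## 1. Introduction

We observe $X=(X_1,\dots,X_n)$ with
$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the noise is i.i.d. standard normal and the true mean $\theta_0$ has at most $p_n=o(n)$ nonzero entries. The minimax squared error is of order $p_n\log(n/p_n)$ [8]. A sequence of posteriors *contracts at the minimax rate* if, for every $M_n\to\infty$,
$$\sup_{\theta_0\in\ell_0[p_n]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M_np_n\log(n/p_n)\mid X\big)\to0. \tag{1}$$

Van der Pas, Salomond and Schmidt-Hieber [17] gave general conditions under which independent scale mixtures of normals satisfy (1). Much of the appeal of these priors is computational. Given the local variances the posterior is Gaussian, which leads to a simple Gibbs sampler. The Laplace prior even has a log-concave posterior, but it fails (1) [7]. This leaves the question of how quickly a posterior that does satisfy (1) can be explored.

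Earlier work on sampling treats specific priors. Gibbs samplers for the horseshoe and related priors are geometrically ergodic under suitable assumptions [11, 4, 3], and polynomial mixing bounds are known for the Bayesian Lasso [14]. For spike-and-slab regression there are polynomial guarantees for algorithms that work on the space of models [21, 22, 12]. In the other direction, it has long been observed that a narrow spike can make a Gibbs sampler stick [9]. Biswas et al. [4] suggest that statistical accuracy and computational ease are in conflict for shrinkage priors.

We optimize over all priors on $\mathbb R^n$ that satisfy (1). For the Langevin diffusion, and for data augmentation with log-concave conditional laws, the best worst-case relaxation time is
$$\frac n{p_n}\wedge\sqrt n,$$
up to powers of $\log(n/p_n)$. Above sparsity $\sqrt n$, an independent scale mixture is optimal. Below it, every independent prior satisfying (1) still needs about $n/p_n$ iterations, whereas a new hierarchical scale mixture needs about $\sqrt n$.

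The difficulty is that (1) says nothing about a vanishing fraction of the posterior mass, and a sampler may use that fraction as a shortcut between modes. Our fast prior does this deliberately. The lower bound shows that such a shortcut cannot extend much beyond squared distance $p_n\log(n/p_n)+\sqrt n$ from the truth.

Section 2 contains the main results. Section 3 applies them to standard priors, condition numbers and linear regression, and Section 4 discusses their scope. Proofs are collected in Appendix A.

*Notation.* The set of vectors with at most $p$ nonzero entries is $\ell_0[p]$. The Euclidean and operator norms are written $\|\cdot\|$, and $\phi$ is the standard normal density. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Log-concave laws may be degenerate [5].

## 2. Main results

Fix the data and let $\mu$ be the posterior law of $\theta$. An *augmentation* is a variable $Z$ defined jointly with $\theta\sim\mu$. Its construction may depend on the data. The associated sampler alternately draws $Z$ given $\theta$ and $\theta$ given $Z$. Its relaxation time, or inverse spectral gap, is the smallest $T\in[1,\infty]$ such that
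$$\operatorname{Var}f(\theta)\le T\,\mathbb E\operatorname{Var}(f(\theta)\mid Z)\qquad\text{for all bounded }f, \tag{2}$$
see [15]. The largest integrated autocorrelation time is $2T-1$. We use three quantities.

* $T_{\rm Gibbs}$ is the relaxation time for $Z=(\sigma_1^2,\dots,\sigma_n^2)$ under a scale mixture $\theta\mid Z\sim\mathcal N(0,\operatorname{diag}Z)$. The local variances may be dependent.
* $T_{\rm lc}$ is the infimum of $T$ over all augmentations for which the law of $\theta$ given $Z$ is log-concave. It is defined for every prior.
* $T_{\rm Lang}$ is the smallest $T$ such that $\operatorname{Var}f\le T\,\mathbb E\|\nabla f\|^2$ for smooth bounded $f$. It is the relaxation time of the Langevin diffusion when the latter exists.

Under a scale mixture, the conditional posterior variances are at most one. The Gaussian Poincaré inequality therefore gives
$$T_{\rm lc}\vee T_{\rm Lang}\le T_{\rm Gibbs}.$$

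**Theorem 2.1.** *Let $1\le p_n=o(n)$, $L_n=\log(n/p_n)$ and $t_n=(n/p_n)\wedge\sqrt n$.*

*(i) Consider any sequence of priors satisfying (1). For every $\alpha>0$ there is $c>0$ such that, for all large $n$, some $\theta_0\in\ell_0[p_n]$ satisfies*
$$\mathbb P_{\theta_0}\big(T_{\rm lc}\ge c\,t_nL_n^{-2}\ \text{ and }\ T_{\rm Lang}\ge c\,t_nL_n^{-3}\big)\ge1-\alpha .$$
*If the coordinates are independent under the prior, this holds with $n/p_n$ in place of $t_n$.*

*(ii) There are exchangeable scale mixtures of normals satisfying (1) such that, for a universal constant $C$,*
$$\inf_{\theta_0\in\ell_0[p_n]}\mathbb P_{\theta_0}\big(T_{\rm Gibbs}\le C\,t_nL_n^5\big)\to1 .$$
*In the range $p_n\le\sqrt n$, the prior can be chosen independently of $p_n$.*

The first ingredient of the lower bound does not involve sparsity.

**Theorem 2.2.** *Let $X\sim\mathcal N(\theta_0,I_m)$, let $\Pi$ be any prior on $\mathbb R^m$, and let $r\ge1$. If $\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|^2>r\mid X)\le\eta$, then with probability at least $1-50\sqrt\eta$,*
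$$\int\exp\Big(\frac{\|\theta-\theta_0\|}{(r+\sqrt m)^{1/2}}\Big)\,d\Pi(\theta\mid X)\le700 .$$

On this event, the posterior expected squared error and the squared error of the posterior mean are at most $700(r+\sqrt m)$. No tail assumption on the prior is needed.

The term $\sqrt m$ is the classical detection threshold [2], and its order cannot be reduced. To see this, mix a point mass at zero with $\mathcal N(0,m^{-1/2}I_m)$. Choose the weights so that the posterior odds of the second component equal $\eta_m\to0$ when $\|X\|^2=m$. Under $\theta_0=0$ these odds are $\eta_me^{O_P(1)}$. The posterior then contracts with $r=1$, while its second moment is of order $\eta_m\sqrt m$, and $\eta_m$ may vanish arbitrarily slowly.

The second ingredient is a bottleneck in the posterior. We state it under a non-asymptotic form of (1).

**Condition 1.** For some $1\le p\le n/2$, $r\ge p$ and $0<\eta\le1/2$,
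$$\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>r\mid X\big)\le\eta .$$

We call an affine function $V$ of $\theta$ a *$(\delta,\gamma)$-trap* for $\mu$ if
$$0<\mu(|V|\le\delta)\le\tfrac45\qquad\text{and}\qquad\mu(\delta<|V|\le3\delta)\le\gamma\,\mu(|V|\le\delta).$$
Its *mass* is $\mu(|V|\le\delta)$.

**Theorem 2.3.** *Let the prior satisfy Condition 1. With $C_0=22400e^4$, put*
$$\lambda^2=\frac{4r}{\eta p},\qquad\delta=\frac1\lambda,\qquad\gamma=\frac{C_0\,r(r+\sqrt n)}{\eta^2np},$$
*and suppose that $\gamma\le1/5$.*

*(i) For some $\theta_0\in\ell_0[p]$, with probability at least $1-67\sqrt\eta$, at least one coordinate $\theta_i$ is a $(\delta,\gamma)$-trap for the posterior.*

*(ii) For some $\theta_0\in\ell_0[p]$, the expected number of coordinates that are $(\delta,\gamma)$-traps of mass at least $2/5$ is at least $(1-67\sqrt\eta)\,p/(8\lambda^2)$.*

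*If the coordinates are independent under the prior, $r+\sqrt n$ may be replaced by $r$.*

A conductance argument in the manner of [13] turns a trap into slow mixing.

**Proposition 2.4.** *Let $V$ be a $(\delta,\gamma)$-trap for $\mu$ with $\gamma\le1/5$, and let $W=\{|V|\le\delta\}$. Then $T_{\rm lc}\ge1/(10\gamma)$. If $V$ is a coordinate, then also $T_{\rm Lang}\ge\delta^2/(25\gamma)$.*

*Further, let $\theta^{(0)},\theta^{(1)},\dots$ each have law $\mu$. Suppose that for every $s$, either $|V(\theta^{(s+1)})-V(\theta^{(s)})|\le2\delta$ almost surely, or $\theta^{(s)}$ and $\theta^{(s+1)}$ have the same log-concave law given some variable $Z_s$. Then, given $\theta^{(0)}\in W$, the probability of leaving $W$ within $t$ steps is at most $2\gamma t$.*

The last statement covers Metropolis-within-Gibbs updates, non-reversible scans and augmentations that change between steps. Part (ii) of Theorem 2.3 shows that traps also occur at events of substantial posterior probability, where a start in equilibrium does not avoid them.

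### 2.1. Priors that attain the bound

Let $\tau$ be small and put $L=\log(1/\tau)$. For $\kappa\in[\tau,1]$ and $w\in[0,1]$, define
$$h(\kappa)=\frac{\tau}{\kappa^2}e^{-2L\kappa},\qquad\tilde h(\kappa)=\frac1{L\kappa}e^{-3L\kappa},\qquad h_w=h+w\tilde h,$$
and set these functions to zero elsewhere. The corresponding unnormalized density of a local variance is
$$\pi_w(u)=(1+u)^{-3/2}\,h_w\Big(\frac u{1+u}\Big).$$
Under $\pi_w$, the posterior density of $\kappa=\sigma^2/(1+\sigma^2)$ given an observation $x$ is proportional to $e^{x^2\kappa/2}h_w(\kappa)$. Moreover, $\theta\mid\kappa,x\sim\mathcal N(\kappa x,\kappa)$.

The component $h$ provides the shrinkage. The component $\tilde h$ is a bridge between small and large variances. It is designed so that the ratio of marginal likelihoods
$$\rho(x)=\frac{\int e^{x^2\kappa/2}\tilde h(\kappa)\,d\kappa}{\int e^{x^2\kappa/2}h(\kappa)\,d\kappa}$$
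is bounded, even for very large signals. Let $\bar\rho=\int\rho(x)\phi(x)\,dx$.

The hierarchical prior gives $(\sigma_1^2,\dots,\sigma_n^2)$ a density proportional to
$$\int e^{-nw\bar\rho}\prod_{i=1}^n\pi_w(u_i)\,H(dw), \tag{3}$$
where $w_1=1/(\sqrt nL)$ and
$$H=\Big(1-\frac1L\Big)\operatorname{Unif}\Big[\frac1n,\frac2n\Big]+\frac1L\operatorname{Unif}\Big[\frac1n,w_1\Big].$$
To update the variances given $\theta$, one draws the scalar $w$ and then the $\sigma_i^2$ independently.

**Theorem 2.5.** *There are universal constants $C,\tau_0>0$ such that the following holds for $\tau\le\tau_0$ and $\theta_0\in\ell_0[p]$.*

*(a) Let the $\sigma_i^2$ be independent with density proportional to $\pi_w$, where $w=\tau L^3$. Then $T_{\rm Gibbs}\le30/\tau$ for all data, and*
$$\mathbb E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X)\le C(n\tau+p)L .$$

*(b) Let $1/n\le\tau\le n^{-1/2}$ and $p\le\sqrt n$. Under the prior (3), $\mathbb P_{\theta_0}(T_{\rm Gibbs}>C\sqrt nL^5)\le C/L$, and for all $M>0$,*
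$$\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M(n\tau+p)L\mid X\big)\le C/M+C/L .$$

The factor $e^{-nw\bar\rho}$ cancels the evidence that the zero coordinates carry about $w$. With high probability, the posterior of $w$ is then within constant factors of $H$. Most of its mass lies near $1/n$, which gives contraction. A fraction of order $1/L$ lies near $w_1$, where coordinates cross the bridge much faster.

This idea is borrowed from simulated tempering [16, 10], and the proof follows the usual division into mixing within and between temperatures [20]. Here the temperature is part of the prior, so its weights must be fixed before the data are seen.

## 3. Examples

### 3.1. Independent shrinkage priors

By Theorem 2.1 of [17], every prior meeting Conditions 1–3 of that paper satisfies (1). This includes suitably tuned horseshoe, horseshoe+, inverse-Gaussian, normal-gamma and spike-and-slab Lasso priors. By Theorem 2.1(i), their worst-case relaxation times are at least of order $n/(p_nL_n^2)$, for every log-concave augmentation. For bounded $p_n$ this is nearly linear in $n$, compared with $\sqrt n\log^5n$ for the prior (3).

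### 3.2. The horseshoe with a hyperprior

The usual hierarchy places a prior on a global scale, and contraction results for it are given in [18]. This hierarchy does not produce the gain in Theorem 2.1(ii).

**Proposition 3.1.** *Let $\theta_i=\zeta\xi_i$, where the $\xi_i$ are i.i.d. standard horseshoe variables and $\zeta>0$ is independent of them with an arbitrary law. Under Condition 1, Theorem 2.3 holds with $\gamma=C_\eta\lambda r/n$, where $C_\eta$ depends only on $\eta$.*

Thus any hyperprior for which (1) holds gives a worst-case $T_{\rm lc}$ of order at least $n/(p_nL_n^{3/2})$.

### 3.3. Condition numbers

Guarantees for discretized Langevin algorithms also involve curvature. Suppose that the posterior has a positive $C^2$ density $f$, and let $\beta$ be the supremum of the eigenvalues of $-\nabla^2\log f$. This number does not depend on the data.

Integrating the Taylor lower bound for $f$ around any point gives $f\le(\beta/2\pi)^{n/2}$. A ball of radius $\sqrt r$ has volume at most $(2\pi er/n)^{n/2}$. Under Condition 1, such a ball has posterior mass at least $1/2$ for some data. Hence $\beta\ge n/(2er)$.

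For the priors of Section 2.1, $f(\theta)e^{\|\theta\|^2/(2\tau)}$ is a mixture of log-convex functions, so $\beta\le1/\tau$. Take $\tau=p_n/n$ in Theorem 2.5. It follows that the best worst-case condition number $\beta T_{\rm Lang}$ compatible with (1) is
$$(n/p_n)^2\wedge(n^{3/2}/p_n),$$
up to powers of $L_n$ and in the sense of Theorem 2.1.

### 3.4. Linear regression

Let $Y\sim\mathcal N(A\theta_0,I_m)$, where $A$ has columns $a_1,\dots,a_n$ of unit length. Write $A_S$ for the submatrix with columns in $S$.

**Theorem 3.2.** *Suppose that Condition 1 holds with data $Y$ and loss $\|A(\theta-\theta_0)\|^2$, and put $R=r+\sqrt m$. Suppose that $\|A_S\|^2\le\Lambda$ whenever $|S|\le k$, for an integer $k\ge4\Lambda^2rR\log^2n/(\eta p)$. Then statements (i) and (ii) of Theorem 2.3 hold with*
$$\lambda^2=\frac{4\Lambda r}{\eta p},\qquad\delta=\frac1\lambda,\qquad\gamma=\frac{C_0\Lambda^2rR}{\eta^2np},$$
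*provided $\gamma\le1/5$, and with $\theta_i$ replaced by $V_i=\theta_{0,i}+\langle a_i,A(\theta-\theta_0)\rangle$.*

Normalized Gaussian designs have bounded $\Lambda$ for $k$ up to a multiple of $m/\log n$, with high probability [1]. Fix a small $\eta$, let $r$ be of order $p\log n$, and let $m$ exceed a large multiple of $p\log^5n+\log^8n$. Every prior contracting at this rate then has a worst-case $T_{\rm lc}$ of order at least
$$\frac n{(p\log n+\sqrt m)\log n}.$$

## 4. Discussion

For the samplers studied here, minimax contraction has a cost that no choice of prior removes. Dependence between the local variances reduces this cost by more than logarithmic factors only below sparsity $\sqrt n$.

These results concern classes of samplers and do not say that the posteriors are hard for every algorithm. An independent posterior can be sampled by one-dimensional quadrature. Moves that integrate $\theta$ out, or that draw from a non-log-concave conditional law, need not satisfy the assumptions of Proposition 2.4. The model-space sampler of [22] is of this kind, and under its assumptions its mixing time does not depend on the number of covariates.

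The logarithmic factors in Theorem 2.1 do not match. We have not determined the optimal relaxation time for slower contraction rates, and in regression we prove only a lower bound.

## Appendix A. Proofs

We first prove the results of Sections 2 and 3 and then give the supporting lemmas.

**Proof of Theorem 2.1.** (i) Choose $\eta\le1/2$ with $67\sqrt\eta\le\alpha$. Since (1) holds for every $M_n\to\infty$, there is a fixed $M\ge1$ such that Condition 1 holds with $r=Mp_nL_n$ for all large $n$. Then $\gamma=O(L_n^2/t_n)$, which tends to zero because $t_n\ge e^{L_n/2}$. For independent priors, $\gamma=O(p_nL_n^2/n)$. As $\delta^2$ is of order $1/L_n$, Theorem 2.3(i) and Proposition 2.4 give the claim.

(ii) If $p_n>\sqrt n$, use Theorem 2.5(a) with $\tau=p_n/n$ and Markov's inequality. Otherwise use Theorem 2.5(b) with $\tau=1/n$, for which $L\le2L_n$. ∎

**Proof of Theorem 2.2.** We show that posterior mass far from the truth would take over after an undetectable increase of the noise level.

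By translation, assume $\theta_0=0$. Put $s=1/(r+\sqrt m)$, $B=\{\|\theta\|^2\le r\}$ and $E=\{x:\Pi(B^c\mid x)\ge1/2\}$. Then $\mathbb P(X\in E)\le2\eta$.

Let $\xi\sim\mathcal N(0,I_m)$ be independent of $X$. The likelihood ratio of $\mathcal N(0,(1+s)I_m)$ to $\mathcal N(0,I_m)$ has second moment $(1-s^2)^{-m/2}$. This is at most $2$, since $s^2\le1/(m+1)$. By the Cauchy–Schwarz inequality,
$$\mathbb P(X+\sqrt s\,\xi\in E)\le2\sqrt\eta. \tag{4}$$

Fix $x$ for which $\int e^{\sqrt s\|\theta\|}d\Pi(\theta\mid x)>700$. The integral is finite because the likelihood is Gaussian. Its part $K$ over $B^c$ exceeds $700-e>697$. The random variable
$$U=\int_{B^c}e^{\sqrt s\|\theta\|}\,\mathbf 1\{\langle\xi,\theta\rangle\ge\|\theta\|\}\,d\Pi(\theta\mid x)$$
lies in $[0,K]$ and has mean at least $0.158K$. Hence $U\ge0.079K>55$ with probability at least $0.079$. On this event,
$$\int_{B^c}e^{\sqrt s\langle\xi,\theta\rangle}d\Pi(\theta\mid x)>55 .$$
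The same integral over $B$ has mean at most $e^{sr/2}\le e^{1/2}$, so it exceeds $55$ with probability at most $0.03$.

Now $\Pi(d\theta\mid x+\sqrt s\xi)$ is proportional to $e^{\sqrt s\langle\xi,\theta\rangle}\Pi(d\theta\mid x)$. Therefore $x+\sqrt s\xi\in E$ with probability at least $0.049>1/25$. By (4), the set of such $x$ has probability at most $50\sqrt\eta$. ∎

**Proof of Theorems 2.3 and 3.2.** We work in the regression model. The normal means model is the case $A=I_n$ and $\Lambda=1$, with $k$ arbitrary. Note that $\lambda^2\ge8$, $\delta\le\lambda/8$ and $k\ge p$.

*Step 1: counting errors.* For $\theta_0\in\ell_0[p]$, write $v=A(\theta-\theta_0)$ and $D_j=\langle a_j,v\rangle$. We have $\sum_{j\in S}D_j^2\le\Lambda\|v\|^2$ whenever $|S|\le k$. Splitting according to whether $\|v\|^2\le r$ gives
$$\mathbb E_{\theta_0}\sum_{j:\theta_{0,j}\ne0}\Pi(|D_j|>\lambda/2\mid Y)\le\frac{4\Lambda r}{\lambda^2}+\eta p=2\eta p. \tag{5}$$

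If $\|v\|^2\le R\log^2n$, then $\Lambda\|v\|^2\le k\delta^2$. In that case fewer than $k$ indices satisfy $|D_j|>\delta$, and so their number is at most $\Lambda\lambda^2\|v\|^2$. Apply Theorem 2.2 to $A\theta$. With probability at least $1-50\sqrt\eta$, the posterior mean of $\|v\|^2$ is at most $700R$ and $\Pi(\|v\|^2>R\log^2n\mid Y)\le700/n$. On that event,
$$\sum_{j=1}^n\Pi(|D_j|>\delta\mid Y)\le N:=1400\Lambda\lambda^2R. \tag{6}$$

For an independent prior in the normal means model, the number of $j$ with $|D_j|>\delta$ is a posteriori a sum of independent indicators. With probability at least $1-2\eta$, it is at most $\lambda^2r$ with posterior probability at least $1/2$. Chebyshev's inequality then bounds its posterior mean by $2\lambda^2r+8$. So (6) holds with $R=r$ in this case.

*Step 2: adding one signal.* Let $G$ be a law on $(0,\lambda]$ with $G\{\lambda\}\ge1/2$. Draw $\theta'$ with a uniformly chosen support of size $p-1$ and i.i.d. nonzero entries from $G$. Draw $i$ uniformly outside this support, and independently draw $b\sim G$. With $e_i$ the $i$th unit vector, put
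$$\theta_0=\theta'+be_i,\qquad Y'=A\theta'+\varepsilon,\qquad V=\langle a_i,A(\theta-\theta')\rangle .$$
The data under $\theta_0$ are $Y'+ba_i$, and $V=V_i$. The posteriors $\mu_t=\Pi(\cdot\mid Y'+ta_i)$ form an exponential family,
$$d\mu_t\propto e^{tV}d\mu_0. \tag{7}$$

Apply (6) at $\theta'$ and average over the at least $n/2$ choices of $i$. By Markov's inequality, with probability at least $1-51\sqrt\eta$,
$$\mu_0(|V|>\delta)\le\frac{2N}{\eta n}=\frac{\gamma}{2e^4}\le\frac1{10}. \tag{8}$$

Given $\theta_0$, the index $i$ is uniform on its support. Thus (5) gives $\mathbb E\,\mu_b(|V-b|>\lambda/2)\le2\eta$. Since $b$ is independent of $(\theta',i,\varepsilon)$ and $G\{\lambda\}\ge1/2$, with probability at least $1-16\eta$,
$$\mu_\lambda(|V-\lambda|>\lambda/2)\le1/4. \tag{9}$$

Let $\Omega$ be the event that (8) and (9) both hold. It is independent of $b$ and has probability at least $1-67\sqrt\eta$. Put $W=\{|V|\le\delta\}$. On $\Omega$, (7), (8) and $\lambda\delta=1$ give, for all $t\in[0,\lambda]$,
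$$\mu_t(W)>0,\qquad\frac{\mu_t(\delta<|V|\le3\delta)}{\mu_t(W)}\le e^4\,\frac{\mu_0(|V|>\delta)}{\mu_0(W)}\le\gamma. \tag{10}$$

*Step 3: statement (i).* Let $G$ be the point mass at $\lambda$. By (9), $\mu_\lambda(W)\le1/4$ on $\Omega$, so $V_i$ is a trap. The probability bound holds on average over $\theta_0$, and hence for some $\theta_0$.

*Step 4: statement (ii).* Let $G$ be the equal mixture of that point mass and the uniform law on $(0,\lambda)$. Work on $\Omega$. The law of $V$ under $\mu_t$ is stochastically increasing in $t$. By (8), (9) and continuity, some $t_0\in(0,\lambda)$ satisfies $\mu_{t_0}(V>\delta)=1/2$. By (9) and monotonicity, $\mu_{t_0}(\delta<V\le3\lambda/2)\ge1/4$.

Let $t\ge0$ lie in $[t_0-1/(4\lambda),t_0]$. Then (7) gives
$$\frac{\mu_t(\delta<V\le3\lambda/2)}{\mu_t(W)}\ge\frac12e^{-(3\lambda/2+\delta)/(4\lambda)}\ge\frac12e^{-1/2}>\frac14,$$
so $\mu_t(W)\le4/5$. Monotonicity also gives
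$$\mu_t(W)\ge1-\mu_{t_0}(V>\delta)-\mu_0(V<-\delta)\ge2/5 .$$
Since $\mu_0(W)\ge9/10$, the interval does not contain zero, and so it lies in $(0,\lambda)$. The variable $b$ falls in it with probability $1/(8\lambda^2)$.

By (10), $V_i$ is therefore a trap of mass at least $2/5$ with probability at least $(1-67\sqrt\eta)/(8\lambda^2)$. As $i$ is uniform on the support of $\theta_0$, averaging proves (ii). ∎

**Proof of Proposition 2.4.** For a log-concave augmentation, Lemma A.1 applied conditionally on $Z$ gives
$$\mathbb E\big[\mathbb P(W\mid Z)\wedge\mathbb P(W^c\mid Z)\big]\le2\mu(\delta<|V|\le3\delta)\le2\gamma\mu(W). \tag{11}$$
The left side dominates $\mathbb E\operatorname{Var}(\mathbf 1_W\mid Z)$, while $\operatorname{Var}\mathbf 1_W\ge\mu(W)/5$. This proves the bound on $T_{\rm lc}$.

If $V$ is a coordinate, take a smooth function $f$ of $V$ that equals one on $W$, vanishes for $|V|\ge3\delta$, and has slope at most $1/\delta$. Then $\mathbb E\|\nabla f\|^2\le\gamma\mu(W)/\delta^2$. On the other hand,
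$$\operatorname{Var}f\ge\mu(W)\,\mu(|V|>3\delta)\ge\mu(W)\big(1-\tfrac65\cdot\tfrac45\big)=\mu(W)/25 .$$

Finally, $\mathbb P(\theta^{(s)}\in W,\theta^{(s+1)}\notin W)\le2\gamma\mu(W)$ for each $s$. For a short step this holds because the exit must land in $\{\delta<|V|\le3\delta\}$. For the other kind of step it follows from (11). Sum over $s<t$ and divide by $\mu(W)$. ∎

**Proof of Theorem 2.5.** Let $P_{x,w}$ be the posterior law of a single pair $(\theta,\kappa)$ under $\pi_w$, and put $P_w=\bigotimes_iP_{X_i,w}$. We use tensorization of maximal correlation [19]: for independent pairs $(\theta_i,\kappa_i)$, the constant in (2) is the maximum of the coordinatewise constants. Part (a) then follows from Lemmas A.3 and A.4(a).

For (b), write $\rho_i=\rho(X_i)$. The posterior of $(\theta,\kappa)$ is proportional to
$$\int P_w\,e^{\psi(w)}H(dw),\qquad\psi(w)=\sum_{i=1}^n\log(1+w\rho_i)-nw\bar\rho .$$
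Let $S=\{i:X_i^2>4L\}$, and consider the event
$$|S|\le2\sqrt n,\qquad\Big|\sum_i\rho_i-n\bar\rho\Big|\le\sqrt nL .$$
A zero coordinate belongs to $S$ with probability at most $\tau^2\le1/n$. Since $\rho$ is bounded by Lemma A.2, we have $\mathbb E(\sum_i\rho_i-n\bar\rho)^2\lesssim n+p^2\lesssim n$. The event thus fails with probability $\lesssim1/L$. We work on it from now on.

For $w\le w_1$ we have $|\psi(w)|\lesssim w\sqrt nL+nw^2\lesssim1$. The posterior therefore lies between constant multiples of $P=\int P_w\,H(dw)$. Such a change affects probabilities and both sides of (2) only by constant factors, so it suffices to study $P$.

*Contraction.* We have $H(w>2/n)\le1/L$. For $w\le2/n$,
$$P_w\le\prod_i(1+2\rho_i/n)\,P_{2/n}\lesssim P_{2/n}.$$
Lemma A.3 and Markov's inequality give the stated bound.

*Relaxation time.* Fix a bounded function $f$ of $\theta$. Put $\mathcal E_w=\int\operatorname{Var}(f\mid\kappa)\,dP_w$ and $\mathcal E=\int\mathcal E_w\,H(dw)$. The density of $H$ is at least $\sqrt n$ on $[1/n,w_1]$, so
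$$\int_{1/n}^{w_1}\mathcal E_w\,dw\le\mathcal E/\sqrt n. \tag{12}$$

Let $Q_w$ be obtained from $P_w$ by replacing $P_{X_i,w}$ with $P_{X_i,0}$ for all $i\in S$. We have $P_{X_i,0}\le(1+w\rho_i)P_{X_i,w}$ and $w|S|\le2$. Hence $Q_w\lesssim P_w$, and the same holds if only some of the factors are replaced.

The law of $\theta_S$ under $Q_w$ does not depend on $w$. Denote its $L^2$ norm by $\|\cdot\|_S$, and let $g_w(\theta_S)$ be the $Q_w$-mean of $f$ given $\theta_S$. Apply Lemma A.4(b) and tensorization to the coordinates outside $S$. Since further conditioning decreases the expected conditional variance,
$$\int(f-g_w)^2dQ_w\le10L^2\int\operatorname{Var}(f\mid\kappa,\theta_S)\,dQ_w\lesssim L^2\mathcal E_w. \tag{13}$$

We next compare different values of $w$. The score for $w$ in $P_{x,w}$ is $\tilde h/h_w$, centered. Because $\tilde h/h_w\le1/w$, its variance is at most $w^{-1}\int(\tilde h/h_w)\,dP_{x,w}\le\rho(x)/w$. The Cauchy–Schwarz inequality and (13) give
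$$\|\partial_wg_w\|_S^2\lesssim(n/w)L^2\mathcal E_w .$$
By another application of Cauchy–Schwarz, (12) and $\log n\le2L$, all $w,w'\in[1/n,w_1]$ satisfy
$$\|g_w-g_{w'}\|_S^2\lesssim nL^2\int_{1/n}^{w_1}\frac{ds}s\int_{1/n}^{w_1}\mathcal E_s\,ds\lesssim\sqrt nL^3\mathcal E. \tag{14}$$

By (12), some $w_*\in[w_1/2,w_1]$ has $\mathcal E_{w_*}\le2L\mathcal E$. Put $c=\int f\,dP_{w_*}$. Jensen's inequality, Lemma A.4(a) and tensorization give
$$\|g_{w_*}-c\|_S^2\le\int(f-c)^2dQ_{w_*}\lesssim\int(f-c)^2dP_{w_*}\lesssim\frac{L^3}{w_1}\mathcal E_{w_*}\lesssim\sqrt nL^5\mathcal E .$$
Together with (13) and (14), this yields for every $w\in[1/n,w_1]$
$$\int(f-c)^2dQ_w\lesssim L^2\mathcal E_w+\sqrt nL^5\mathcal E. \tag{15}$$

It remains to return from $Q_w$ to $P_w$. Apply Lemma A.4(c) to $f-c$ in the coordinates of $S$, one at a time. The accumulated factor $(1+Cw)^{|S|}$ is bounded. Each intermediate product measure is $\lesssim P_w$, so the error term for coordinate $i$ is
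$$\lesssim L^3\int\operatorname{Var}(f\mid\kappa,\theta_{-i})\,dP_w\le L^3\mathcal E_w .$$
Hence
$$\int(f-c)^2dP_w\lesssim\int(f-c)^2dQ_w+|S|L^3\mathcal E_w .$$
Insert (15) and integrate over $H$. This gives $\operatorname{Var}_Pf\lesssim\sqrt nL^5\mathcal E$. ∎

**Proof of Proposition 3.1.** In the proof of Theorem 2.3, only (8) has to be re-established. Let $g_\zeta$ be the horseshoe density with scale $\zeta$. By Theorem 1 of [6], with $K=(2\pi^3)^{-1/2}$,
$$\frac K{2\zeta}\log\Big(1+\frac{4\zeta^2}{t^2}\Big)\le g_\zeta(t)\le\frac K\zeta\log\Big(1+\frac{2\zeta^2}{t^2}\Big). \tag{16}$$
Put $\zeta_*=C_1r/n$ for a large universal $C_1$. Since $\gamma\le1/5$ and $C_\eta$ may be taken large, we may assume $\lambda\zeta_*\le1/4$.

By symmetry of $g_\zeta$, the posterior odds of $|\theta_j|>1$, given $\zeta$ and any data, are at least $e^{-2}\int_1^2g_\zeta/\int_0^1g_\zeta$. By (16), this is $\gtrsim\zeta\wedge1$. For $\zeta>\zeta_*$ and large $C_1$, Chebyshev's inequality shows that more than $r$ zero coordinates have $|\theta_j|>1$, with conditional probability at least $1/2$. Condition 1 thus implies
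$$\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\Pi(\zeta>\zeta_*\mid X)\le2\eta. \tag{17}$$

Fix $\theta'\in\ell_0[p-1]$ and a zero coordinate $i$. Let $F$ be the posterior of $\zeta$ given $X_{-i}$, and put $m_\zeta=g_\zeta*\phi$. By (16), $x^2m_\zeta(x)\to2K\zeta$ as $x\to\infty$, and $x^2m_\zeta(x)\le8K\zeta+x^2\phi(x/2)$. Dominated convergence and Fatou's lemma give
$$\limsup_{X_i\to\infty}\Pi(\zeta\le\zeta_*\mid X)\le\zeta_*\Big/\int\zeta\,dF .$$
Apply (17) at $\theta'+be_i$ and let $b\to\infty$. The law of $X_{-i}$ does not depend on $b$, so Fatou's lemma yields $\mathbb P_{\theta'}(\int\zeta\,dF>2\zeta_*)\le4\eta$.

Outside this event, (16) gives $\Pi(|\theta_i|>\delta\mid X_{-i})\le2\lambda\zeta_*\le1/2$. Conditioning on $X_i$ multiplies the odds by at most $e^{(|X_i|+1)^2/2}$. With probability at least $1-\eta$, this factor is bounded by a constant depending only on $\eta$. Hence $\mu_0(|V|>\delta)\le\gamma/(2e^4)$ with probability at least $1-5\eta$, as required. ∎

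**Lemma A.1.** *If $V$ has a log-concave law on $\mathbb R$, then*
$$\mathbb P(|V|\le\delta)\wedge\mathbb P(|V|>\delta)\le2\,\mathbb P(\delta<|V|\le3\delta).$$

*Proof.* The claim is trivial for a point mass. Otherwise the law has no atoms, and $q_j=\mathbb P(|V-2j\delta|\le\delta)$, $j\in\mathbb Z$, is a log-concave sequence. If $q_0\le2(q_1+q_{-1})$, we are done. If not, $q_{\pm j}\le2^{1-j}q_{\pm1}$ for $j\ge1$, and so $\sum_{j\ne0}q_j\le2(q_1+q_{-1})$. ∎

In the remaining lemmas, $y=x^2/2$, and $\tau$ is small enough that $L\ge2$ and $\tau L^3\le1$. Write $J=\int e^{y\kappa}h$ and $\tilde J=\int e^{y\kappa}\tilde h$, so that $\rho=\tilde J/J$.

**Lemma A.2.** *We have $h\le2L\tilde h$. For all $x$, $J\ge1/10$ and $\rho(x)\lesssim1$.*

*Proof.* The function $h/(L\tilde h)=\tau e^{L\kappa}/\kappa$ is log-convex, with values $e^{L\tau}<2$ and $1$ at the endpoints of $[\tau,1]$. Next, $J\ge\int_\tau^{2\tau}h\ge e^{-4L\tau}/2\ge1/10$.

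If $y\le3L$, then $\tilde J\le1$. If $y=3L+v$ with $v>0$, then
$$\tilde J\le1+\frac1L\int_0^1\frac{e^{v\kappa}-1}\kappa\,d\kappa\lesssim1+\frac{e^v}{L(1+v)},\qquad J\ge\tau\int_{1/2}^1e^{(L+v)\kappa}d\kappa\gtrsim\frac{e^v}{L+v}.$$
Since $L(1+v)\ge L+v$, the ratio is bounded. ∎

**Lemma A.3.** *Let $0\le w\le\tau L^3$. Then $\int(\theta-x)^2dP_{x,w}\lesssim L$ for all $x$, and $\mathbb E\int\theta^2dP_{X,w}\lesssim\tau L$ for $X\sim\mathcal N(0,1)$.*

*Proof.* Given $\kappa$, the mean of $(\theta-x)^2$ is at most $1+2y(1-\kappa)$. This settles the first claim for $y<2$. For $y\ge2$, the bounds $\tau^3\le h_w\le2/\tau$ give
$$P_{x,w}\big(y(1-\kappa)>s\big)\le4\tau^{-4}e^{-s}.$$
So $y(1-\kappa)$ has mean $\lesssim L$.

Given $\kappa$, the mean of $\theta^2$ is at most $(1+x^2)\kappa$. For $y\le2L$, Lemma A.2 gives
$$\int\kappa\,dP_{x,w}\le10(\tau L+w/L^2)\le20\tau L .$$
The remaining values of $X$ contribute at most
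$$\mathbb E(1+X^2)\mathbf 1\{X^2>4L\}\le\tau\,\mathbb E(1+X^2)e^{X^2/4}\lesssim\tau .\qquad∎$$

**Lemma A.4.** *Let $0<w\le1$, let $f$ be a bounded function of $\theta$, and put $\mathcal E=\int\operatorname{Var}(f\mid\kappa)\,dP_{x,w}$. Then:*

*(a) $\operatorname{Var}_{P_{x,w}}f\le30L^3w^{-1}\mathcal E$;*

*(b) $\operatorname{Var}_{P_{x,w}}f\le10L^2\mathcal E$ if $x^2\le4L$;*

*(c) $\int f^2dP_{x,w}\le(1+Cw)\int f^2dP_{x,0}+CL^3\mathcal E$ for a universal $C$.*

*Proof.* Let $\kappa$ have a positive density $q$ on $[\tau,1]$, with $\theta\mid\kappa\sim\mathcal N(\kappa x,\kappa)$. Put $g(\kappa)=\mathbb E(f\mid\kappa)$ and $\mathcal D=\int\operatorname{Var}(f\mid\kappa)q(\kappa)\,d\kappa$. The Fisher information for $\kappa$ is $I(\kappa)=2y/\kappa+1/(2\kappa^2)$, and the Cramér–Rao inequality gives $(g')^2\le I\operatorname{Var}(f\mid\kappa)$. Hence
$$\big(g(\kappa)-g(\kappa')\big)^2\le\mathcal D\,\Big|\int_\kappa^{\kappa'}I/q\Big|. \tag{18}$$

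We use this in two cases. If $\kappa q(\kappa)$ is nonincreasing and $y\le3L$, then
$$\int_\tau^\kappa I/q\le\frac{2y+L/2}{\kappa q(\kappa)}\le\frac{9L}{\kappa q(\kappa)} .$$
If $\kappa q(\kappa)\propto e^{v\kappa}$ with $v=y-3L>0$, then
$$\int_\kappa^1I/q\le\frac{2y(1\wedge v^{-1})+L/2}{\kappa q(\kappa)}\le\frac{9L}{\kappa q(\kappa)} .$$
Take $\kappa'=\tau$ or $\kappa'=1$ in (18), respectively, and integrate against $q$. In both cases $\operatorname{Var}g\le9L^2\mathcal D$, and so
$$\operatorname{Var}f\le10L^2\mathcal D. \tag{19}$$
For $y\le2L$, the density $q\propto e^{y\kappa}h_w$ falls under the first case. This proves (b).

Let $\nu$ and $\tilde\nu$ be the measures of $(\theta,\kappa)$ with $\kappa$-densities $e^{y\kappa}h/J$ and $e^{y\kappa}\tilde h/J$. Then $\nu=P_{x,0}$, the mass of $\tilde\nu$ is $\rho$, and $P_{x,w}=(\nu+w\tilde\nu)/(1+w\rho)$. Put $c=\rho^{-1}\int f\,d\tilde\nu$ and $\tilde{\mathcal E}=\int\operatorname{Var}(f\mid\kappa)\,d\tilde\nu$, so that $w\tilde{\mathcal E}\le(1+w\rho)\mathcal E$.

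For every $y$, the density $q\propto e^{y\kappa}\tilde h$ falls under one of the two cases. By (19) and $\nu\le2L\tilde\nu$,
$$\int(f-c)^2d\tilde\nu\le10L^2\tilde{\mathcal E},\qquad\int(f-c)^2d\nu\le20L^3\tilde{\mathcal E}.$$
These inequalities imply (a). They also give $c^2\le2\int f^2d\nu+40L^3\tilde{\mathcal E}$. Since $\rho\lesssim1$,
$$\int f^2d\tilde\nu=\int(f-c)^2d\tilde\nu+\rho c^2\lesssim\int f^2d\nu+L^3\tilde{\mathcal E}.$$
Multiply by $w$, add $\int f^2d\nu$ and divide by $1+w\rho$ to obtain (c). ∎
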